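\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\xs}{x^{\star}}
\newcommand{\xt}{\tilde{x}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\Solve}{\mathsf{Solve}}

\title{\LARGE \bf Fourth-Root Total Communication for Nonsmooth Locally Coupled
Optimization on Every Bounded-Degree Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regularized optimization over a network of $N$ nodes in which each
private loss couples the variables of one neighborhood. At condition number
$\kappa$, the guarantees for quantized accelerated methods call for order
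$N\sqrt{\kappa}$ messages per digit of accuracy. We reduce the square root to
a fourth root. Suppose that the degrees, the local dimensions and the number of
private parameters per node are bounded, that the losses are smooth with a
strongly convex sum, and that the convex regularizer is known and separable.
Then, on every connected graph, a deterministic algorithm reaches accuracy
$\epsilon$ with $O(N\kappa^{1/4}\log^5(N\kappa)\log(1/\epsilon))$ bits in total,
counting every hop. Its quantizers never overload. We also prove that the
exponent is optimal. For $N\ge\kappa$ polynomial in $\kappa$, there are graphs of
degree four on which every randomized protocol with polynomially many rounds
needs $N\kappa^{1/4-o(1)}$ bits, already for quadratic losses and constant
accuracy. Some of these losses are individually nonconvex. When every loss is
required to be convex, we prove a lower bound of $N\kappa^{1/6-o(1)}$.
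\end{abstract}

\section{Introduction}

We consider a network in which each node owns a few variables and holds a
private loss that depends on its own variables and those of its neighbors. The
nodes must minimize the sum of the losses plus a regularizer. Distributed
LASSO, state estimation, constrained control and sparse positive definite
linear systems all have this form. When transmission dominates the energy
budget, the relevant cost is the total number of bits sent over all links.

Pu, Zeilinger and Jones~\cite{PZJ} introduced quantizers with shrinking
intervals for this problem. Their accelerated method uses every link in each
of $O(\sqrt\kappa\log(1/\epsilon))$ iterations, where $\kappa$ is the condition
number. McGlohon and Patterson~\cite{MP} sought to lower the total by
activating one random neighborhood at a time, following Prox-SVRG~\cite{XZ}.
Their convergence theorem assumes that no quantizer overloads, and it needs
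order $N\kappa$ activations per outer iteration in the normalization used
below. Accelerated variance reduction~\cite{AZ} brings this count back to
$N\sqrt\kappa$, but no further. Later work shortens the messages while
retaining the rate of an underlying first-order method~\cite{MSL,MiSL,LKH},
and Krylov methods are optimal for linear systems accessed through
matrix--vector products~\cite{DEM}. Bit complexity under arbitrary protocols
has been studied for two parties~\cite{TL} and in coordinator and blackboard
models~\cite{GLP}, which do not charge for distance.

In this work, we determine how the worst-case total cost depends on $\kappa$.
The exponent arises from a balance. Moving all data a distance $\ell$ to
cluster leaders costs about $N\ell$. The leaders then need about
$\sqrt\kappa/\ell$ iterations. If they exchange only boundary values, each
iteration moves about $N/\ell$ numbers a distance $\ell$. The sum
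$N(\ell+\sqrt\kappa/\ell)$ is smallest at $\ell=\kappa^{1/4}$. The difficulties
are to realize this balance for nonlinear, nonsmooth problems on graphs with no
geometry, and to show that no protocol of any kind does better.

Our contributions, for bounded degree and bounded local dimension, are as
follows.
\begin{itemize}
\item We give a deterministic, linearly convergent algorithm that sends
$O(N\kappa^{1/4}\log^5(N\kappa))$ bits per halving of the error, on every
connected graph. It handles any known separable convex regularizer or
constraint, and smooth losses with a strongly convex sum and a bounded number
of private parameters per node. Its quantizers have fixed length and provably
never overload.
\item We prove a lower bound of $N\kappa^{1/4-o(1)}$ bits for arbitrary
randomized protocols on suitable graphs of degree four, when $N\ge\kappa$ and
both $N$ and the number of rounds are polynomial in $\kappa$. The instances are
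quadratic and strongly convex. As the formulation in~\cite{MP} allows, their
individual losses need not be convex.
\item For individually convex quadratic losses, we prove a lower bound of
$N\kappa^{1/6-o(1)}$ in the same regime. For this subclass we do not determine
the exponent.
\end{itemize}

The algorithms closest to ours are overlapping decomposition methods for
graph-structured problems~\cite{SZA,ESS}, which trade overlap against
iteration count. Overlap is also used to reduce the number of rounds in sparse
matrix computations~\cite{DHMY}. We know of no earlier bound below
$N\sqrt\kappa$ on the total traffic for the class considered here. We use the
accelerated proximal point method~\cite{Gu} and the random partitions
of~\cite{MPX}. The lower bound rests on the hardness of detecting a weak
correlation~\cite{CR,HLPS}, which was applied to trace estimation
in~\cite{MMMW}, and on the rigidity of the spectral edge of sparse random
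matrices~\cite{LS}. We borrow two devices from quantum computing, namely linear
combinations of product formulas~\cite{CW} and the encoding of a circuit as a
linear system~\cite{HHL}. Summing two-party bounds over disjoint cuts is a
known technique; see~\cite{CRR}.

Section~\ref{prelim} collects the results that we use, and
Section~\ref{problem} defines the problem and the communication model. The
algorithm is described in Section~\ref{alg} and analyzed in
Section~\ref{analysis}. Section~\ref{lower} proves the lower bounds, and
Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

\subsection{Inexact Accelerated Proximal Gradient}

Let $\psi$ be $L$-smooth and $\gamma L$-strongly convex, and let $h$ be proper,
closed and convex. Let $w^\star$ minimize $\Psi=\psi+h$. Starting from
$v^0=w^0$, the accelerated method with gradient errors $e^t$ is
\begin{equation}\label{apg}
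\begin{aligned}
w^{t+1}&=\mathrm{prox}_{h/L}\big(v^t-\tfrac1L(\nabla\psi(v^t)+e^t)\big),\\
v^{t+1}&=w^{t+1}+\beta(w^{t+1}-w^t),\quad
\beta=\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}.
\end{aligned}
\end{equation}

\begin{lemma}[See \cite{SRB}]\label{srb}
If $\Psi(w^0)-\Psi(w^\star)\le LE^2$ and $\|e^t\|\le L\xi$ for all $t$, then
\[
\|w^T-w^\star\|\le 2\gamma^{-1/2}(1-\sqrt\gamma)^{T/2}E+4\gamma^{-3/2}\xi .
\]
\end{lemma}
\begin{proof}
Proposition~4 of~\cite{SRB} bounds $\sqrt{\Psi(w^T)-\Psi(w^\star)}$ by
\[
(1-\sqrt\gamma)^{T/2}\sqrt{2L}\,E
+L\xi\sqrt{\tfrac{2}{\gamma L}}\sum_{j<T}(1-\sqrt\gamma)^{j/2}.
\]
The sum is at most $2/\sqrt\gamma$. By strong convexity, multiplying by
$\sqrt{2/(\gamma L)}$ gives a bound on the distance.
\end{proof}

\subsection{Overlapping Clusters}

The next lemma follows from the construction in~\cite{MPX}. A proof is given
in the appendix.

\begin{lemma}\label{clusters}
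Let $r\ge2$ and $J=\lceil\log_2 4N\rceil$. Every connected graph on $N$ nodes
has $J$ partitions into clusters with the following properties.
\begin{enumerate}
\item Each cluster has a \emph{leader}, a node within distance $4r\ln(4NJ)$ of
all its members.
\item For every node, the ball of radius $r$ around it lies in one cluster of
at least one partition.
\item Let $S$ be the set of nodes whose ball of radius $2$ is split by some
partition. Then $|S|\le 4NJ/r$.
\end{enumerate}
\end{lemma}

Every node thus has $J$ leaders. We fix one whose cluster contains the node's
ball of radius $r$ and call it the \emph{home leader}.

\subsection{Correlations and Sparse Random Matrices}

\begin{theorem}[See \cite{HLPS}, inequality (10)]\label{hlps}
Alice holds $a$ and Bob holds $b$, where the pairs $(a_e,b_e)$ are independent
pairs of uniform signs with correlation $\chi$. Let $\Pi$ be the transcript of
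an interactive protocol of at most $m$ bits, and let $P^\chi$ be the law of
$(a,\Pi)$. Then $\mathrm{KL}(P^\rho\|P^0)\le\rho^2m$.
\end{theorem}

By Pinsker's inequality, Alice therefore needs $\Omega(\rho^{-2})$ bits to
decide between the equally likely cases $\chi=0$ and $\chi=\rho$ with error at
most $1/10$. This also holds for randomized protocols, since the randomness can
be fixed.

\begin{theorem}[See \cite{LS}, Theorem 2.9]\label{ls}
Fix $\phi,\eta>0$ and let $M^\phi\le u\le M$. Let $Y$ be a symmetric
$M\times M$ matrix with zero diagonal. Suppose that its entries above the
diagonal are independent, equal to $\pm u^{-1/2}$ with probability $u/(2M)$
each, and zero otherwise. With probability $1-o(1)$ as $M\to\infty$,
\[
\big|\,\|Y\|-2-1/u\,\big|\le M^{\eta}(u^{-2}+M^{-2/3}).
\]
\end{theorem}

This is the case $q^2=u$, $s^{(4)}=1-3u/M$ of the cited theorem.

\section{Problem Formulation}\label{problem}

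The network is a connected undirected graph on $N\ge2$ nodes, known to all of
them. The set $\cN_i$ consists of $i$ and its neighbors, and
$D=\max_i|\cN_i|$. Node $i$ owns $x_i\in\mR^{m_i}$. We write
$\overline m=\max_i m_i$ and $P=\sum_i m_i$. The problem is
\begin{equation}\label{prob}
\underset{x\in\mR^P}{\text{minimize}}~~G(x)=F(x)+R(x),
\end{equation}
where $F(x)=\sum_i f_i(x_{\cN_i})$. We scale $x$ and $G$ so that the constants
in the first assumption equal one.

\begin{assumption}\label{a1}
Each $\nabla f_i$ is $1$-Lipschitz, and $F$ is $(1/\kappa)$-strongly convex for
a known $\kappa\ge1$. The minimizer satisfies $\|\xs\|\le1$.
\end{assumption}

\begin{assumption}\label{a2}
$R(x)=\sum_iR_i(x_i)$, where the $R_i$ are proper, closed, convex and known to
all nodes.
\end{assumption}

\begin{assumption}\label{a3}
Node $i$ holds a private parameter $\theta_i\in[-1,1]^{\overline p}$, and
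$\nabla f_i(z)=g_i(z,\theta_i)$ for a known map $g_i$. For a known
$\Lambda\ge1$, all $\|z\|_\infty\le5$ and all
$\theta,\theta'\in[-1,1]^{\overline p}$,
\[
\|g_i(z,\theta)-g_i(z,\theta')\|\le\Lambda\|\theta-\theta'\|_\infty .
\]
\end{assumption}

We treat $D$, $\overline m$, $\overline p$ and $\Lambda$ as constants. The
function $F$ is $D$-smooth, and a ridge term can be included in the $f_i$.
Assumption~\ref{a3} holds for quadratic losses with bounded coefficients, with
$\theta_i$ listing those coefficients. This covers least squares with any
number of local measurements. It also holds for logistic and Huber losses with
a bounded number of bounded samples per node. Assumption~\ref{a2} covers LASSO,
group LASSO with one group per node, and local constraints.

A \emph{protocol} runs in synchronous rounds. In each round a node may send a
nonempty bit string, or nothing, on each of its links. Local computation is
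unrestricted, and randomness may be shared. The \emph{cost} is the largest
total length of all strings sent, over valid instances and executions. Charging
a local broadcast only once would change the cost by a factor of at most $D$.
Node $i$ outputs $\hat x_i$. The protocol has \emph{accuracy} $\epsilon$ if, on
every valid instance, $\|\hat x-\xs\|\le\epsilon$ with probability at least
$2/3$.

\section{Algorithm}\label{alg}

The parameters are $\sigma=\kappa^{-1/2}$, $\gamma=\sigma/(D+\sigma)$, $\beta$
as in (\ref{apg}), and
\begin{align*}
T&=\big\lceil2\gamma^{-1/2}\ln(512\sqrt P\gamma^{-3})\big\rceil,\qquad r=2(T+1),\\
n&=\big\lceil\log_2(1024\Lambda\sqrt{DP}\gamma^{-4})\big\rceil .
\end{align*}
Thus $T=O(\kappa^{1/4}\log(N\kappa))$ and $n=O(\log(N\kappa))$. We fix the
clusters of Lemma~\ref{clusters} and shortest routes between nodes and their
leaders. These and the transmission schedule do not depend on the private data,
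so messages need no headers.

Outer iteration $s$ starts from a point $\xt^{(s)}$ and uses the box
\[
\mathcal X_s=\{x:\|x-\xt^{(s)}\|_\infty\le U\},\qquad U=2^{-s}.
\]
The quantizer $q_s$ divides each side of $\mathcal X_s$ into $2^n$ equal cells
and returns cell midpoints. Let $R^{(s)}$ be $R$ plus the indicator of
$\mathcal X_s$, which is still separable. The inner loop is an accelerated
proximal point method for the map
\[
\Phi(y)=\arg\min_x\ F(x)+R^{(s)}(x)+\tfrac\sigma2\|x-y\|^2 .
\]

The leaders approximate $\Phi$ with a deterministic routine $\Solve(y,u)$. Here
$u$ is either empty or an assignment to the variables of the nodes in $S$.
The routine freezes the assigned variables and works on the others, with
\[
\psi=F+\tfrac\sigma2\|\cdot-y\|^2,\qquad h=R^{(s)},\qquad L=D+\sigma .
\]
It takes one proximal gradient step from $\xt^{(s)}$ to obtain $w^0$. It then
takes $T$ steps of (\ref{apg}) and returns $w^T$. Throughout, it evaluates
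$\nabla f_i$ as $g_i(\cdot,\tilde\theta_i)$, where $\tilde\theta_i$ is the
current approximation of $\theta_i$.

\begin{algorithm}[t]
\caption{Boundary exchange with refined quantizers.}\label{main}
\begin{algorithmic}[1]\footnotesize
\State \textbf{Initialize:} $\xt^{(0)}=0$
\For{$s=0,1,\ldots$}
\State Each node $i$ sends its leaders further bits of $\theta_i$, so that they
hold a common $\tilde\theta_i\in[-1,1]^{\overline p}$ with
$\|\tilde\theta_i-\theta_i\|_\infty\le2^{-n-s}$.\label{l:data}
\State $x^0=y^0=\xt^{(s)}$
\For{$t=0,\ldots,T-1$}
\State For each $i\in S$, its home leader computes block $i$ of
$\Solve(y^t,\emptyset)$ and quantizes it with $q_s$ to get $u_i$. It sends
$u_i$ to $i$, which forwards it to all its leaders.\label{l:est}
\State The leader of each cluster $\cC$ sets $x^{t+1}=u$ on $\cC\cap S$ and
$x^{t+1}=\Solve(y^t,u)$ on $\cC\setminus S$.\label{l:fill}
\State Each leader sets $y^{t+1}=x^{t+1}+\beta(x^{t+1}-x^t)$ on its cluster.
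\EndFor
\State Each leader sets $\xt^{(s+1)}=q_s(x^T)$ on its cluster. Each node
receives its block from its home leader.\label{l:out}
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{main} calls the routine twice in each inner iteration. The first
call estimates $\Phi(y^t)$ on the small set $S$, and only these values are
transmitted. The second call fills in everything else. Because $S$ contains the
boundaries of \emph{all} the partitions, overlapping leaders fill in exactly
the same values. They never have to reconcile their copies, and there is no
disagreement for the momentum to amplify.

\section{Algorithm Analysis}\label{analysis}

We first show that the leaders jointly run a single centralized iteration. In
both lemmas of this section we assume that $\|\xt^{(s)}-\xs\|\le U$. Then
$\xs\in\mathcal X_s$, and $\xs$ minimizes $F+R^{(s)}$.

\begin{lemma}\label{consistent}
Every step of outer iteration $s$ can be carried out by the leader to which it
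is assigned. Each leader holds the restrictions to its cluster of the same
global vectors $x^t$, $y^t$ and $\xt^{(s+1)}$. No quantizer overloads.
\end{lemma}
\begin{proof}
We use induction on $t$. One step of $\Solve$ updates block $i$ from parameters
and variables within distance $2$ of $i$. Hence block $i$ of
$\Solve(y^t,\emptyset)$ is determined by the parameters and the values of $y^t$
and $\xt^{(s)}$ within distance $2(T+1)=r$ of $i$. The home leader holds all of
these, so it can execute line~\ref{l:est}.

Now let $i\in\cC\setminus S$. The ball of radius $2$ around $i$ lies in $\cC$.
Each step of $\Solve(y^t,u)$ therefore updates $i$ using only data in $\cC$,
frozen values in $\cC\cap S$, and current values in $\cC\setminus S$. By
induction on these steps, the leader of $\cC$ reproduces the global run exactly
on $\cC\setminus S$. Thus all copies of $x^{t+1}$ agree, and so do those of
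$y^{t+1}$.

Every output of $\Solve$ is a value of the proximal operator of $R^{(s)}$, so
it lies in the box. Outputs of $q_s$ lie in the box as well. Hence every
quantizer input is in range.
\end{proof}

\begin{lemma}\label{error}
In every inner iteration,
$\|x^{t+1}-\Phi(y^t)\|\le\gamma^{3/2}U/32$.
\end{lemma}
\begin{proof}
Put $\xi=\gamma^4U/1024$ and $\zeta=\gamma^{5/2}U/128$. The routine evaluates
gradients within $\ell_\infty$ distance $3U$ of $\xt^{(s)}$, and
$\|\xt^{(s)}\|_\infty\le2$. So Assumption~\ref{a3} applies. Each node belongs
to at most $D$ neighborhoods, so the gradient error is at most
$\sqrt{DN}\,\Lambda2^{-n-s}\le\xi\le L\xi$.

Consider either call, and let $w^\star$ be the exact minimizer of its objective
$\Psi$. The smooth part is $L$-smooth and $\gamma L$-strongly convex, since
$\gamma L=\sigma$. The point $w^0$ minimizes the quadratic model at
$\xt^{(s)}$, formed with some gradient error $e$. Comparing the values of this
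model at $w^0$ and $w^\star$ gives, on the free variables,
\begin{align*}
\Psi(w^0)-\Psi(w^\star)
&\le\tfrac L2\|w^\star-\xt^{(s)}\|^2+e\tp(w^\star-w^0)\\
&\le\tfrac L2PU^2+2L\xi\sqrt P\,U\le LPU^2 .
\end{align*}
The choice of $T$ ensures that
\begin{equation}\label{Tchoice}
2\gamma^{-1/2}(1-\sqrt\gamma)^{T/2}\sqrt P\le\gamma^{5/2}/256 .
\end{equation}
Lemma~\ref{srb} now shows that either call is within $\zeta$ of its exact
minimizer.

Quantization adds an error of at most $\sqrt P\,U2^{-n}\le\zeta$. Therefore
$\|u-\Phi(y^t)_S\|\le2\zeta$. If the frozen values were $\Phi(y^t)_S$, the
exact minimizer of the second call would be the rest of $\Phi(y^t)$. Freezing
$u$ instead changes the gradient of its smooth part by at most $2D\zeta$
everywhere. By strong convexity, the minimizer moves by at most
$2D\zeta/\sigma$. The total error is at most
\[
2\zeta(1+D/\sigma)+\zeta\le3\zeta/\gamma\le\gamma^{3/2}U/32 .
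\]
\end{proof}

\begin{theorem}\label{upper}
Under Assumptions~\ref{a1}--\ref{a3}, on every connected graph,
Algorithm~\ref{main} satisfies $\|\xt^{(s)}-\xs\|\le2^{-s}$ for all $s$, and no
quantizer overloads. Each outer iteration sends
$O(N\kappa^{1/4}\log^5(N\kappa))$ bits. Accuracy $\epsilon\le1/2$ is therefore
reached at cost
\[
O\big(N\kappa^{1/4}\log^5(N\kappa)\log(1/\epsilon)\big),
\]
with constants that depend only on $D$, $\overline m$, $\overline p$ and
$\Lambda$.
\end{theorem}
\begin{proof}
The error bound holds for $s=0$. Assume it for $s$, and let
\[
\psi(y)=\min_x\ F(x)+R^{(s)}(x)+\tfrac\sigma2\|x-y\|^2
\]
be the Moreau envelope. It has minimizer $\xs$ and gradient
$\sigma(y-\Phi(y))$. It is $\sigma$-smooth and strongly convex with parameter
$\sigma/(1+\kappa\sigma)\ge\gamma\sigma$. By Lemmas~\ref{consistent}
and~\ref{error}, the inner loop is iteration (\ref{apg}) for this $\psi$, with
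$h=0$, $L=\sigma$ and $\xi=\gamma^{3/2}U/32$. Its initial gap is at most
$\sigma U^2/2$. Lemma~\ref{srb} and (\ref{Tchoice}) give
$\|x^T-\xs\|\le U/256+U/8$. The last quantization adds at most $U/128$, so
$\|\xt^{(s+1)}-\xs\|\le U/2$.

Every message has $O(n)$ bits and travels $O(r\log N)$ hops.
Lines~\ref{l:data} and~\ref{l:out} send $O(NJ)$ messages, at cost
$O(Nnr\log^2N)$. Line~\ref{l:est} sends $O(|S|J)=O(NJ^2/r)$ messages, at cost
$O(Nn\log^3N)$, and it is executed $T$ times. Since $r=O(T)$, the total is
$O(NnT\log^3N)$.
\end{proof}

If a link may carry several messages in one round, an outer iteration takes
$O(Tr\log N)=O(\sqrt\kappa\log^3(N\kappa))$ rounds. The saving in bits thus
costs only logarithmic factors in rounds. The theorem bounds total traffic, and
links near a leader can carry much more than the average.

\section{Lower Bounds}\label{lower}

Let $\mathcal Q$ be the class of instances satisfying Assumption~\ref{a1} with
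$m_i=1$, $R=0$ and
\[
f_i(z)=\tfrac12z\tp Q_iz+c_i\tp z,\qquad\|c_i\|\le D .
\]
These instances also satisfy Assumptions~\ref{a2} and~\ref{a3}. Let
$\mathcal Q_+$ be the subclass in which every $Q_i\succeq0$.

\begin{theorem}\label{lowerthm}
For every $\delta\in(0,1/10)$ there are $c,\kappa_0>0$ with the following
property. For all $N\ge\kappa\ge\kappa_0$, there is a connected graph with $N$
nodes and maximum degree at most four on which every protocol for $\mathcal Q$
with accuracy $1/10$ and at most $\tau$ rounds has cost at least
\[
\frac{c\,N\kappa^{1/4-\delta}}{\log^4(N\tau)}-N .
\]
The same statement holds for $\mathcal Q_+$ with $1/6$ in place of $1/4$.
\end{theorem}

Some dependence on $\tau$ is unavoidable, since the timing of a message can
carry information. Together, Theorems~\ref{upper} and~\ref{lowerthm} give the
following.

\begin{corollary}
Fix $c\ge1$. Let $\kappa\to\infty$, with $\kappa\le N\le\kappa^c$ and
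$N^{-c}\le\epsilon\le1/10$. Among protocols with at most $N^c$ rounds, the
optimal cost of accuracy $\epsilon$ for $\mathcal Q$, in the worst case over
connected graphs of maximum degree at most four, is $N\kappa^{1/4+o(1)}$.
\end{corollary}

The proof of Theorem~\ref{lowerthm} has three steps. We hide a weak correlation
in the top eigenvalue of a sparse matrix. We then realize the resolvent of that
matrix on a network of about $k^4$ nodes, in which the two halves of the data
are separated by $k$ disjoint cuts. Finally, we show that a solver must send
nearly $k^4$ bits across a typical cut.

\subsection{A Correlation Hidden in an Eigenvalue}

Let $k$ be a large integer, and put
\[
M=k^3,\qquad\rho=k^{-2+\delta},\qquad\lambda=2+1/k+2\rho .
\]
Let $\Gamma$ be a random graph on $M$ vertices with edge probability $2k/M$.
Give each edge $e$ an independent pair $(a_e,b_e)$ of uniform signs with
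correlation $\chi\in\{0,\rho\}$. Let $A$ and $B$ be the two signed adjacency
matrices, and let $X=(A+B)/(2\sqrt k)$. We write
$\bar X=\left[\begin{smallmatrix}0&X\\X&0\end{smallmatrix}\right]$, and
similarly $\bar A$ and $\bar B$. The largest eigenvalue of $\bar X$ is $\|X\|$.

The matrix $X/\sqrt{1+\chi}$ satisfies Theorem~\ref{ls} with $u=k(1+\chi)$.
Taking $\eta=\delta/6$ gives $\|X\|=2+1/k+\chi+o(\rho)$. Hence, with
probability $1-o(1)$,
\begin{equation}\label{gap}
\big|\lambda-\|X\|-(2\rho-\chi)\big|\le\rho/20 .
\end{equation}
When (\ref{gap}) holds, the matrix
\[
W=\tfrac32\rho\,(\lambda I-\bar X)^{-1}
\]
is positive definite. It satisfies $\|W\|\le1$ if $\chi=0$, and
$1.4\le\|W\|\le1.6$ if $\chi=\rho$.

\subsection{Realizing the Matrix on a Network}

A \emph{layer} is an orthogonal matrix that, up to a permutation of the
coordinates, is block diagonal with blocks of size one or two. Put
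$p=\lceil4\log_2M\rceil$ and $d=14k+8p+1$.

\begin{lemma}\label{circuit}
Suppose that $\Gamma$ has maximum degree at most $3k$. There are a number
$\alpha\in[4,8p^2]$ and layers $C_1,\ldots,C_d$ of dimension $8pM$, with block
positions determined by $\Gamma$, such that:
\begin{enumerate}
\item $C_1=C_d=I$. The sequence contains, consecutively, $6k$ layers that
depend on $a$, then $k$ identity layers, then $6k$ layers that depend on $b$,
then $k$ identity layers. No other layer depends on $a$ or $b$.
\item With probability $1-o(1)$ over the signs, the leading $2M\times2M$ block
of $C=C_d\cdots C_1$ equals
\begin{equation}\label{block}
\tfrac2\alpha(\bar X+E),\qquad\|E\|\le M^{-6}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Color the edges of $\Gamma$ greedily with $6k$ colors. This writes
$A=\sum_jA_j$, where the $A_j$ are independent signed matchings. Define
\[
K_j=\frac1{\sqrt k}\begin{bmatrix}0&A_j\\-A_j&0\end{bmatrix},\qquad
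V_A(\omega)=\prod_{j=1}^{6k}e^{\omega K_j}.
\]
For real $\omega$, each factor is a layer. With $\Sigma=\mathrm{diag}(I,-I)$,
we have $\Sigma V_A'(0)=\bar A/\sqrt k$. Define $V_B$ in the same way.

For complex $\omega$ with $|\omega|=1$, we have
$(e^{\omega K_j})^*e^{\omega K_j}=e^{(\omega-\bar\omega)K_j}$. The exponent is
Hermitian, has norm at most $2/\sqrt k$, and is symmetrically distributed. The
expectation of this matrix is therefore at most
$\cosh(2/\sqrt k)I\preceq e^{2/k}I$. By independence,
$\mathbf E\|V_A(\omega)\|_F^2\le2Me^{12}$. Parseval's identity on the unit
circle and Markov's inequality show that, with probability $1-O(1/M)$, all
Taylor coefficients of $V_A$ and $V_B$ at zero have norm at most $M$.

For $0<|l|\le p$, take the central difference nodes and weights
\[
\omega_l=\frac l{2p},\qquad
w_l=\frac{2p\,(-1)^{l+1}(p!)^2}{l\,(p-l)!\,(p+l)!}.
\]
They satisfy $\sum_lw_l\pi(\omega_l)=\pi'(0)$ for every polynomial $\pi$ of
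degree at most $2p$. Also $|w_l|\le2p$ and $|\omega_l|\le1/2$. Summing the tail
of the Taylor series gives
\[
\Big\|\sum_lw_lV_A(\omega_l)-V_A'(0)\Big\|\le4p^2M\,4^{-p}\le4p^2M^{-7},
\]
and likewise for $V_B$. Let $\alpha=2\sum_l|w_l|$. Then $\alpha\le8p^2$, and
$\alpha\ge4$ because $\sum_lw_l\omega_l=1$.

Split the coordinates into $4p$ branches of dimension $2M$, indexed by $(A,l)$
and $(B,l)$. A sequence of $4p-1$ layers, rotating branches $1$ and $2$, then
$2$ and $3$, and so on, maps $(x,0,\ldots,0)$ to the vector with
$\sqrt{|w_l|/\alpha}\,x$ in each branch. After $C_1=I$, apply the following in
order:
\begin{itemize}
\item this sequence of rotations;
\item $V_A(\omega_l)$ on each branch $(A,l)$, then $k$ identity layers;
\item $V_B(\omega_l)$ on each branch $(B,l)$, then $k$ identity layers;
\item $\mathrm{sgn}(w_l)\Sigma$ on every branch;
\item the inverse of the sequence of rotations, then $C_d=I$.
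\end{itemize}
The leading block of the product is
$\alpha^{-1}\sum_lw_l\Sigma\,(V_A(\omega_l)+V_B(\omega_l))$, which has the form
(\ref{block}).
\end{proof}

By a Chernoff bound, $\Gamma$ has maximum degree at most $3k$ with probability
$1-o(1)$. Call $(\chi,a,b)$ \emph{good} if (\ref{gap}) and (\ref{block}) hold.
By averaging, we can fix one $\Gamma$ of maximum degree at most $3k$ for which
the triple is good with probability $1-o(1)$ under both values of $\chi$.

We next define a graph that we call a \emph{cell}. It has $2M$ \emph{hub}
nodes, holding $x\in\mR^{2M}$, and levels $t=1,\ldots,d-1$, holding
$y_t\in\mR^{8pM}$. There is one scalar per node. We use the convention
$y_0=y_d=(x,0,\ldots,0)$. For $t\ge2$, node $(t,i)$ is joined to $(t-1,i')$ for
every $i'$ in the block of $C_t$ that contains $i$. Hub $i$ is joined to
$(1,i)$ and $(d-1,i)$, and the hubs are joined in a path. The cell is
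connected, has maximum degree at most four, and has $N_0=O(k^4\log k)$ nodes.

Let level $t_0+1$ correspond to the first of the $k$ identity layers that
precede the layers depending on $b$. For $j=1,\ldots,k$, \emph{cut $j$}
separates levels $t_0+j,\ldots,t_0+7k+j-1$ from the rest. These $k$ cuts are
edge-disjoint. Each has all levels that depend on $b$ on its inner side, and
the hubs and all levels that depend on $a$ on its outer side.

\begin{lemma}\label{cell}
For every good triple and every $v\in\mR^{2M}$, there are quadratic losses on
the cell with the following properties.
\begin{enumerate}
\item Each $\|Q_i\|\le1$, and the total Hessian is at least $k^{-4}I$.
\item The losses at level $t$ depend on the signs only through $C_t$, and the
hub losses do not depend on them. The vector $v$ enters only through the linear
terms of the hubs, and hub $i$ has $\|c_i\|\le|v_i|$, with $c_i$ determined by
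$v_i$. All other linear terms vanish.
\item The minimizer has $x=Z^{-1}v$ and $\|y_t\|\le\|x\|$, where
$\|Z-(\lambda I-\bar X)\|\le M^{-6}$.
\end{enumerate}
The same holds with all $Q_i\succeq0$ if $k^{-4}$ is replaced by $k^{-6}$.
\end{lemma}
\begin{proof}
For the first claim, let
\begin{multline*}
4F=\frac12\sum_{t=1}^d\|y_t-C_ty_{t-1}\|^2\\
-\frac1d\Big(1-\frac{2\lambda}\alpha\Big)\|x\|^2-\frac4{\alpha d}v\tp x .
\end{multline*}
Assign coordinate $i$ of the $t$-th square to node $(t,i)$ if $t<d$, and to
node $(d-1,i)$ if $t=d$. Assign the remaining terms to the hubs. Each loss
involves only one neighborhood. It consists of a hub term or of at most two
squares, whose Hessians in $4F$ have norm at most $2$. Hence $\|Q_i\|\le1$.

Fix $x$ and substitute $\hat y_t=C_d\cdots C_{t+1}y_t$. The sum of squares
becomes the energy of a path from $Cy_0$ to $y_0$, which is minimized by linear
interpolation. Call this minimizer $y^\circ$. It satisfies
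$\|y_t^\circ\|\le\|x\|$, and its energy is
$\|y_0-Cy_0\|^2/(2d)=(\|x\|^2-y_0\tp Cy_0)/d$. Write $y=y^\circ+u$, with
$u_0=u_d=0$. By (\ref{block}),
\[
4F=\frac2{\alpha d}(x\tp Zx-2v\tp x)+\frac12\sum_{t=1}^d\|u_t-C_tu_{t-1}\|^2,
\]
where $Z=\lambda I-\bar X-(E+E\tp)/2$. By (\ref{gap}), $Z\succeq(\rho/2)I$.
This proves the third property.

The Cauchy--Schwarz inequality gives
$\|u\|^2\le d^2\sum_t\|u_t-C_tu_{t-1}\|^2$. Moreover,
$\|(x,y)\|^2\le2d\|x\|^2+2\|u\|^2$. The quadratic part of $4F$ is thus at least
\[
\frac{\rho}{\alpha d}\|x\|^2+\frac{\|u\|^2}{2d^2}
\ge\frac\rho{2\alpha d^2}\|(x,y)\|^2 .
\]
Since $\alpha d^2/\rho=O(k^{4-\delta}\log^2k)$, the Hessian of $F$ is at least
$k^{-4}I$ for large $k$.

For the convex claim, let $y'$ be the first $2M$ coordinates of $y_{d-1}$, and
take
\[
4F=\frac12\sum_{t=1}^{d-1}\|y_t-C_ty_{t-1}\|^2
+\frac12\Big\|\frac2\alpha(\lambda x-v)-y'\Big\|^2 .
\]
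Assign the last square to the hubs and drop its constant term. Again
$\|Q_i\|\le1$. All residuals vanish at the point with $y_t=C_ty_{t-1}$ and
$x=Z^{-1}v$, where now $Z=\lambda I-\bar X-E$.

To bound the Hessian, set $v=0$ and suppose that the vector of all residuals
has norm at most one. Then $\|y_t-C_t\cdots C_1y_0\|\le\sqrt d$ for $t<d$, and
so $(2/\alpha)\|Zx\|\le1+\sqrt d$. Since $\|Zx\|\ge\rho\|x\|/2$, we get
$\|x\|\le2\alpha\sqrt d/\rho$ and $\|(x,y)\|\le3\alpha d/\rho$. The Hessian of
$F$ is therefore at least $\rho^2/(6\alpha d)^2$ times the identity. This
exceeds $k^{-6}I$ for large $k$.
\end{proof}

\subsection{The Reduction}

We need a standard amplification step, which is proved in the appendix.

\begin{lemma}\label{boost}
Let $N\ge\kappa$ and $D\le5$. Suppose that a protocol for $\mathcal Q$, or for
$\mathcal Q_+$, has accuracy $1/10$, cost $\mathsf B$ and $\tau$ rounds. Then
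there is a protocol with $O(\tau\log^2N)$ rounds that does the following on
every instance of the same class with $\|\xs\|\le0.9$. With probability
$1-O(1/N)$, it both achieves error at most $N^{-10}$ and sends
$O((\mathsf B+N)\log^2N)$ bits.
\end{lemma}

\emph{Proof of Theorem~\ref{lowerthm}:}
Take $k=\lfloor\kappa^{1/4-\delta/2}\rfloor$ for $\mathcal Q$, and
$k=\lfloor\kappa^{1/6-\delta/2}\rfloor$ for $\mathcal Q_+$. For large $\kappa$,
we have $N_0\le\kappa\le N$ and $M\le N^{3/4}$, and the Hessian in
Lemma~\ref{cell} is at least $I/\kappa$. The network consists of
$\nu=\lfloor N/N_0\rfloor$ cells and some padding nodes with losses $x_i^2/2$.
The hub paths and the padding nodes are concatenated into one path.

Independently in each cell, draw $\chi$ uniformly from $\{0,\rho\}$ and draw
$(a,b)$, conditioned on the triple being good. Suppose that a protocol with
cost $\mathsf B$ and $\tau$ rounds is given.

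\emph{A solver reveals $\chi$.}
In every cell, start from a public, uniformly random unit vector
$v^0\in\mR^{2M}$. We approximate $v^{j+1}=Wv^j$ for
$j<j_0=\lceil\ln(4M)/\ln1.4\rceil$. Note that $1.6^{j_0}\le M^2$ for large $M$.

One step is performed in all cells at once. We apply Lemma~\ref{boost} to the
instance of Lemma~\ref{cell} with $v=N^{-3}\cdot\frac32\rho v^j$, and multiply
the hub outputs by $N^3$. Each hub can form its next input from its own output.
As long as the iterates have norm $O(M^2)$, the minimizer of this instance has
norm $O(N^{-3}M^2\sqrt N)\le0.9$, so the instance is valid.

We have $\|\frac32\rho Z^{-1}-W\|=O(M^{-6}/\rho)=O(M^{-5})$. A successful step
therefore has error $O(M^{-3}+N^{-7})=O(M^{-3})$ in each cell. Since
$\|W\|\le1.6$, the accumulated error is $O(M^{-3}1.6^{j_0})=O(1/M)$. By
induction, the iterates do stay of norm $O(M^2)$.

Let $\mathcal S$ be the event that all $j_0$ calls succeed in the sense of
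Lemma~\ref{boost}. It has probability $1-o(1)$. On $\mathcal S$, the procedure
sends at most
\[
\mathsf B'=O((\mathsf B+N)\log^3N)
\]
bits in $O(\tau\log^3N)$ rounds. Consider any one cell. If $\chi=0$, its last
iterate has norm at most $1+o(1)$. If $\chi=\rho$, the component of $v^0$ along
a top eigenvector of $W$ has magnitude at least $1/M$ with probability
$1-o(1)$. The last iterate then has norm at least $4-o(1)$. So the hub outputs
of that cell determine its $\chi$ with probability $1-o(1)$.

\emph{Two parties simulate the network.}
The $\nu k$ cuts are edge-disjoint. Hence, for some cut in some cell, the
number of crossing bits multiplied by the indicator of $\mathcal S$ has
expectation at most $\mathsf b=\mathsf B'/(\nu k)$.

Let Alice and Bob hold the signs $a$ and $b$ of that cell. Bob simulates the
inner side of the cut. Alice simulates all other nodes, and she samples the
inputs of the other cells herself. To skip silent rounds, each party announces
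the next round in which it would send across the cut if nothing arrived first.
They advance to the earlier of the two rounds and exchange that round's
messages, with link labels and lengths. They stop if the round bound is
reached, or if the crossing traffic would exceed $20\mathsf b$ bits. On every
input, this simulation uses $O((\mathsf b+1)\log(N\tau))$ bits.

By Markov's inequality, Alice finds $\chi$ with error at most $1/20+o(1)$.
Removing the conditioning on a good triple adds $o(1)$ to the error.
Theorem~\ref{hlps} now gives
\[
(\mathsf b+1)\log(N\tau)=\Omega(\rho^{-2})=\Omega(k^{4-2\delta}).
\]
Since $Nk/(2N_0)\le\nu k\le N$ and $N_0=O(k^4\log k)$,
\[
\mathsf B'+N=\Omega\Big(\frac{Nk^{1-2\delta}}{\log k\,\log(N\tau)}\Big).
\]
For large $\kappa$, the ratio $k^{1-2\delta}/\log k$ is at least
$\kappa^{1/4-\delta}$ in the first case and $\kappa^{1/6-\delta}$ in the
second. Substituting the value of $\mathsf B'$ completes the proof.
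\hfill$\blacksquare$

\section{Conclusion}\label{concl}

For locally coupled, strongly convex problems with separable regularizers,
bounded degree and a bounded number of variables and parameters per node, the
total communication need only grow as the fourth root of the condition number,
up to logarithmic factors. The algorithm moves the data part of the way across
the network and then exchanges only boundary values. Its quantizers are refined
on a fixed schedule and cannot overload. When $N\ge\kappa$ and both $N$ and the
number of rounds are polynomial in $\kappa$, no protocol improves the exponent
in the worst case over graphs and instances.

Three questions are not settled here. For individually convex losses, our
bounds place the exponent between $1/6$ and $1/4$. We do not know whether the
upper bound extends to smooth losses with no finite parametrization. We have
also not determined the smallest possible load on the busiest link.

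\appendix

\subsection*{Proof of Lemma~\ref{clusters}}

Following~\cite{MPX}, give each node $j$ an independent exponential shift
$\Delta_j$ with mean $4r$. Assign node $i$ to the leader $j$ that maximizes
$\Delta_j-\mathrm{dist}(i,j)$. Its distance from this leader is at most
$\Delta_j$.

By memorylessness, the two largest scores at $i$ differ by at most $2t$ with
probability at most $1-e^{-2t/(4r)}\le t/(2r)$. If they differ by more, every
node within distance $t$ of $i$ has the same leader as $i$. So the ball of
radius $r$ is split with probability at most $1/2$, and the ball of radius $2$
with probability at most $1/r$.

Take $J$ independent partitions of this kind. The first property fails with
probability at most $NJe^{-\ln(4NJ)}=1/4$. The second fails with probability at
most $N2^{-J}\le1/4$. The third fails with probability at most $1/4$, by
Markov's inequality. Hence some choice satisfies all three.
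\hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{boost}}

Run the given protocol $O(\log N)$ times independently, and let each node take
the median of its outputs. With probability at least $1-N^{-2}$, at least three
fifths of the runs are accurate. In each coordinate, at least half of the runs
deviate from $\xs$ by as much as the median does. The accurate runs among these
make up at least one tenth of all runs. Summing squared deviations over the
coordinates and the accurate runs shows that the error of the median is at most
$\sqrt{10}/10<0.32$.

We now apply iterative refinement. Suppose that the nodes hold $x^j$, with
$O(\log N)$ bits per coordinate and $\|x^j-\xs\|\le0.9\cdot2^{-j}$. This holds
for $x^0=0$. For $j=O(\log N)$, an exchange of variables and quantized local
gradients costs $O(N\log N)$ bits. It gives node $i$ the entry $r_i$ of a
vector $r$ with $\|r-\nabla F(x^j)\|\le2^{-j}/(20\kappa)$.

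Consider the instance with the same matrices $Q_i$ and with linear term
$2^jr_ix_i$ at node $i$. Its minimizer $e$ satisfies
$\|e-2^j(\xs-x^j)\|\le0.05$. Hence $\|e\|\le1$ and
$\|2^jr\|=\|\nabla^2F\,e\|\le D$, so this instance belongs to the same class.
Solve it by the median procedure to get $\hat e$. Let $x^{j+1}$ be
$x^j+2^{-j}\hat e$, rounded with error at most $0.05\cdot2^{-j}$. Then
\[
\|x^{j+1}-\xs\|\le(0.32+0.05+0.05)2^{-j}\le0.9\cdot2^{-j-1}.
\]
After $\lceil10\log_2N\rceil$ steps the error is at most $N^{-10}$. A union
bound over the steps gives the stated probability and cost.
\hfill$\blacksquare$

\end{document}
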